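# The Worst Case Bias of Rényi Divergence Deep Mutual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far Stochastic Gradient Descent (SGD) can stay from stationarity in Rényi Divergence Deep Mutual Learning (RDML). For $L$-Lipschitz models whose class probabilities are at least $\tau$, Huang et al. bounded the squared gradient norm by $\mathcal O(1/\sqrt T)$ plus a constant bias, for which their argument gives at best $L^2/\tau^2$. Under the same assumptions, we find the worst case bias for every order $\alpha>0$, up to a factor depending on $\alpha$ alone. For a fixed number of classes, it is zero at $\alpha=1/2$, is $\mathcal O(L^2\log^2(1/\tau))$ for the Kullback–Leibler divergence, and is polynomially smaller than $L^2/\tau^2$ at every other order. The matching lower bounds hold for the cross entropy loss with one model shared by all students. For two students with different models, we further show that no optimizer has a time-averaged bias of smaller order than SGD.

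## 1 Introduction

Students who learn from each other aim at moving targets: by the time one has caught up with a classmate, the classmate has moved on. Deep Mutual Learning (DML) [1] trains a cohort of networks in this way. Each network minimizes its own loss plus a Kullback–Leibler (KL) divergence from its peers. Huang et al. [2] replaced the KL divergence by the Rényi divergence of order $\alpha$ and called the resulting paradigm RDML.

Their main theorem says that after $T$ steps of SGD, the smallest squared gradient norm of each student is $\mathcal O(1/\sqrt T)+\mathcal O(1)$ in expectation. The constant term is at least the square of their a priori bound on the gradient of the divergence loss. They also give a condition under which this term disappears, and leave open when it holds.

We show that the bias can be removed in general exactly when $\alpha=1/2$, and we determine its size otherwise. Table 1 shows the result for $M$ classes when the smoothness constant of the models is unrestricted. Our theorems give the sharp dependence on that constant as well.

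**Table 1.** Worst case bias divided by $L^2$, up to factors depending only on $\alpha$. Here $a=\min\{\alpha,1-\alpha\}$ and $\tau\le 1/(2M)$. The argument of [2] gives at best $\tau^{-2}$ in every row (Section 3.2).

| Order | Matching upper and lower bound |
|---|---|
| $\alpha=1/2$ | $0$ |
| $\alpha=1$ (DML) | $M^2\log^2\frac{e}{M\tau}$ |
| $\alpha>1$ | $M^{2/\alpha}\,\tau^{-2+2/\alpha}$ |
| $0<\alpha<1,\ \alpha\ne1/2$ | $\min\{\tau^{-2},\,M^{2-2a}\tau^{-4a}\}$ |

The contributions of this paper are: 1) a convergence guarantee for every student whose bias is independent of the gradient noise and the cohort size (Theorem 1); 2) instances on which SGD keeps a bias of this order at every iteration (Theorem 2); 3) two-student instances on which no parameter values do better (Theorem 3).

## 2 Deep Mutual Learning

We largely keep the notation of [2]. The dataset $\mathcal D$ has $N$ points $d=(x,y)$ with labels in $\{1,\dots,M\}$, where $M\ge2$. There are $K\ge2$ students. Student $k$ has a parameter $\theta_k\in\mathbb R^{h_k}$ and predicts the distribution $\mathbb P_k(x,\theta_k)=(p_k(m|x,\theta_k))_{m\le M}$. The models may differ between students. We write $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$.

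### 2.1 Rényi Divergence Deep Mutual Learning

The loss of student $k$ is $\mathcal L_k=\mathcal L_k^{base}+\mathcal L_k^{div}$. The base loss is the average over $\mathcal D$ of a loss $\mathcal L_k^{base}(d,\theta_k)$, such as the cross entropy $-\log p_k(y|x,\theta_k)$. The divergence loss is

$$\mathcal L_k^{div}=\frac1{N(K-1)}\sum_{j\ne k}\sum_{d\in\mathcal D}D_\alpha[\mathbb P_j(x,\theta_j)\,\|\,\mathbb P_k(x,\theta_k)].$$

Throughout, $\nabla\mathcal L_k$ is the gradient in $\theta_k$ with the peers held fixed.

**Rényi Divergence.** For positive probability vectors $p,q$ and $\alpha\in(0,1)\cup(1,\infty)$,

$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_mp_m^\alpha q_m^{1-\alpha},\qquad D_1(p\|q)=\sum_mp_m\log\frac{p_m}{q_m}.$$

We leave out $\alpha=0$, where the divergence of positive vectors is identically zero.

*Remark 1 ([3]).* The divergence is nonnegative and vanishes when $p=q$. For $\alpha=1/2$ it is symmetric.

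## 3 Properties of RDML

This section states the convergence guarantee and compares it with that of [2]. All proofs are in the appendix. As in the analysis of [2], every student reads the parameters that its peers hold at time $t$.

> **Algorithm 1: SGD for (R)DML [2].** Start from $\boldsymbol\theta_1$. At each time $t=1,2,\dots$, every student $k$ draws $d\in\mathcal D$ and $j\ne k$ independently and uniformly, and sets $\theta_{k,t+1}=\theta_{k,t}-\eta_tg_{k,t}$, where
> $$g_{k,t}=\nabla_{\theta_k}\big\{\mathcal L_k^{base}(d,\theta_{k,t})+D_\alpha[\mathbb P_j(x,\theta_{j,t})\,\|\,\mathbb P_k(x,\theta_{k,t})]\big\}.$$

Given the past, $g_{k,t}$ has mean $\nabla\mathcal L_k(\boldsymbol\theta_t)$.

### 3.1 Convergence Guarantee

We use the three assumptions of [2].

**Assumption 1.** For all $k,m,x$, the function $p_k(m|x,\cdot)$ is at least $\tau>0$, is $L$-Lipschitz, and has an $H$-Lipschitz gradient.

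**Assumption 2.** Every $\mathcal L_k^{base}(d,\cdot)$ has a $V$-Lipschitz gradient, and $\mathcal L^{base}_{k,*}=\inf\mathcal L_k^{base}$ is finite.

**Assumption 3.** For all $k,t$, we have $\mathbb E\|\nabla\mathcal L_k^{base}(d,\theta_{k,t})\|^2\le\tilde\sigma^2$.

The constants $L,H>0$ enter the bias only through

$$\lambda(z)=\min\{L/z,\sqrt{2H/z}\},$$

which bounds the gradient of a log probability when the probability equals $z$. Since we will follow the motion of the peers, we need smoothness in both arguments of the divergence.

**Lemma 1.** *Let $S=H/\tau+L^2/\tau^2$. Put $W_0=2(1+2\alpha)^2S/|\alpha-1|$ if $\alpha\ne1$, and $W_0=(6+\log(1/\tau))S$ if $\alpha=1$. Under Assumptions 1–3, $D_\alpha[\mathbb P_j(x,\theta_j)\|\mathbb P_k(x,\theta_k)]$ is $W_0$-smooth jointly in $(\theta_j,\theta_k)$, and*
$$\mathbb E\|g_{k,t}\|^2\le\sigma^2:=2\tilde\sigma^2+2\lambda(\tau)^2.$$

With $a=\min\{\alpha,1-\alpha\}$, we define the scale of the bias by

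$$\beta=\begin{cases}0,&\alpha=1/2,\\[2pt] \lambda(1/M)\log\frac e{M\tau},&\alpha=1,\\[2pt] \lambda\big(M^{-1/\alpha}\tau^{1-1/\alpha}\big),&\alpha>1,\\[2pt] \max_{z\ge\tau}\lambda(z)\min\{1,(Mz)^{1-a}\tau^{-a}\},&0<\alpha<1,\ \alpha\ne1/2.\end{cases}\tag{1}$$

If $H\ge L^2/(2\tau)$, then $\lambda(z)=L/z$ for $z\ge\tau$, and $\beta^2/L^2$ is the entry of Table 1. We set $C_\alpha=2$ if $\alpha\le1/2$ or $\alpha=1$, and $C_\alpha=2\alpha/|\alpha-1|$ otherwise.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\eta_t=\eta/\sqrt T$ for any $\eta>0$. Put $W=V+2W_0$, $\Delta=\max_k(\mathcal L_k(\boldsymbol\theta_1)-\mathcal L_{k,*}^{base})$, and*

$$\mathcal G_k=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_k(\boldsymbol\theta_t)\|^2,\qquad\varepsilon_T=\frac{2\Delta}{\eta\sqrt T}+\frac{\eta W\sigma^2}{\sqrt T}.$$

1. *If $\alpha\ne1/2$, then every student satisfies $\mathcal G_k\le\varepsilon_T+\min\{C_\alpha\beta,\lambda(\tau)\}^2$.*
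2. *If $1/4\le\alpha\le3/4$, then*
$$\frac1K\sum_k\mathcal G_k\le\varepsilon_T+\big(\alpha-\tfrac12\big)^2\big(4+\log\tfrac1\tau\big)^2\lambda(\tau)^2.$$
*In particular, at $\alpha=1/2$ every student satisfies $\mathcal G_k\le K\varepsilon_T=\mathcal O(1/\sqrt T)$.*

The quantity bounded in [2] is $\mathbb E\min_{t\le T}\|\nabla\mathcal L_k(\boldsymbol\theta_t)\|^2$, which is at most $\mathcal G_k$.

For $\alpha>1/2$, the gain has a simple source. A student's progress is undone only when its peers move, so the bias is controlled by the sensitivity of the divergence to the *peer's* parameter. For the KL divergence this sensitivity is logarithmic in $1/\tau$, whereas the sensitivity to the student's own parameter can be of order $1/\tau$.

*Remark 2.* If Assumptions 1 and 2 hold only on an open convex set containing the iterates, Theorem 1 remains true with $\lambda(z)=L/z$, by the same proof.

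### 3.2 Comparison with the Earlier Guarantee

The bias in Theorem 2 of [2] has order $\max\{\varphi\tilde\sigma,\varphi^2\}$, where

$$\varphi=L\min\{\tau^{-1},\,M(\tau e^{(M-1)\tau})^{-\alpha}\}.$$

For $\alpha\ge1$ this is $\varphi=L/\tau$. For $\alpha<1$ the argument also supports only $\varphi=L/\tau$, because the second entry is obtained by dropping the normalizer $\sum_mp_m^\alpha q_m^{1-\alpha}$, which can then be small.

In fact, the printed bound fails for $\alpha\in(0,2/3)\setminus\{1/2\}$. With $M$ fixed, $\tilde\sigma=0$ and $H=L^2/\tau$, it gives a bias of $\mathcal O(L^2\tau^{-2\alpha})$, while Theorem 2 below gives $\Omega(L^2\tau^{-4a})$.

We therefore compare with $\varphi=L/\tau$. Our bias never exceeds $\varphi^2$ and has no term in $\tilde\sigma$. For fixed $\alpha$ and $M$, it is $o(\varphi^2)$ as $\tau\to0$. We do not claim to improve the constant in the $1/\sqrt T$ term.

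## 4 Worst Case Study

We now ask whether Theorem 1 can be improved further.

1. Does SGD actually incur a bias of order $\beta^2$? (Section 4.1)
2. Could another optimizer avoid it? (Section 4.2)

In this section $\alpha\ne1/2$, the constants $L,H>0$ are arbitrary, and $\tau\le1/(2M)$. Note that Assumption 1 already forces $\tau\le1/M$. The constant $c_\alpha>0$ depends only on $\alpha$.

Both theorems hold for either of two base losses. One is the cross entropy, which satisfies Assumptions 2 and 3 with $V=S$ and $\tilde\sigma=L/\tau$. The other is the zero loss, which satisfies them with any constants.

### 4.1 Lower Bound for SGD

**Theorem 2.** *Let $K\ge2$ and $\eta>0$. There are a dataset, a two-parameter model that satisfies Assumption 1 and is shared by all students, an initialization, and constants $c,C>0$ with the following property. For every finite or infinite deterministic schedule $\eta_1\ge\eta_2\ge\dots>0$ with $\sum_t\eta_t^2\le\eta^2$, the iterates of Algorithm 1 stay in a fixed bounded set, and*

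$$\Pr\big[\|\nabla\mathcal L_k(\boldsymbol\theta_t)\|\ge c_\alpha\beta\ \text{ for all }k\text{ and }t\big]\ge1-Ce^{-c/\eta_1}.$$

*For $1/4\le\alpha\le3/4$, the statement also holds with $c_0|\alpha-\frac12|\lambda(1/M)$ in place of $c_\alpha\beta$, where $c_0>0$ is absolute.*

The instance does not depend on $T$, and the schedule $\eta_t=\eta/\sqrt T$ for $t\le T$ is admissible. Theorems 1 and 2 thus give the following.

**Corollary 1.** *Fix $\alpha,K,M,L,H,\tau,V,\tilde\sigma,\eta$, and let $\eta_t=\eta/\sqrt T$. The supremum, over all instances satisfying Assumptions 1–3, of*
$$\limsup_{T\to\infty}\ \max_k\ \mathbb E\min_{t\le T}\|\nabla\mathcal L_k(\boldsymbol\theta_t)\|^2$$
*lies between $c_\alpha^2\beta^2$ and $C_\alpha^2\beta^2$. At $\alpha=1/2$ it is zero.*

The two theorems also show that, with the other constants fixed, the worst case bias of the cohort average $\frac1K\sum_k\mathcal G_k$ is $\Theta((\alpha-\frac12)^2)$ as $\alpha\to1/2$.

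### 4.2 Lower Bound for Every Optimizer

**Theorem 3.** *Let $K=2$. There are a dataset and two one-parameter models satisfying Assumption 1 such that*
$$\max\{\|\nabla\mathcal L_1(\boldsymbol\theta)\|,\|\nabla\mathcal L_2(\boldsymbol\theta)\|\}\ge c_\alpha\beta\qquad\text{for every }\boldsymbol\theta\in\mathbb R^2.$$

On this instance, $\max_k\mathcal G_k\ge c_\alpha^2\beta^2/2$ however the iterates are produced. So for two students, momentum, adaptive learning rates and exact gradients cannot improve the order of the bias in Theorem 1. The models must differ here, since students with a shared model could both sit at one nearly stationary point of the base loss.

## 5 Related Work

DML was introduced in [1], and the closest work to ours is the analysis of RDML in [2]. Fang et al. [4] recently studied peer-to-peer KL distillation in function space. They obtain convergence to a neighborhood under additional kernel and alignment conditions, which we do not assume. Ajalloeian and Stich [5] proved that a gradient bias of norm $\zeta$ leaves SGD with an error floor $\zeta^2$. Treating the divergence gradient as such a bias yields a floor of $L^2/\tau^2$, and the first inequality of our Lemma 2 is essentially their argument. We know of no earlier lower bound on $\|\nabla\mathcal L_k\|$ for DML or RDML.

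Several of our tools come from elsewhere. The telescoping analysis of nonconvex SGD follows Ghadimi and Lan [6], and the bound on the gradient of a nonnegative smooth function is standard [7]. At $\alpha=1/2$, whose symmetry was noted in [2], RDML is a potential game in the sense of Monderer and Shapley [8]. Our treatment of nearby orders follows the idea of near-potential games [9]. Gradient learning is known to cycle in general games [10]; the task here is to produce cycles of the right speed with the RDML loss. Our construction reduces the students to phase oscillators that lock together and rotate, as in the model of Sakaguchi and Kuramoto [11].

## 6 Conclusion

We have determined the worst case bias of SGD for RDML up to a factor depending only on $\alpha$. It vanishes at $\alpha=1/2$, grows only polylogarithmically in $1/\tau$ for DML, and is unavoidable at every other positive order.

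Our hard instances are smooth models built for the purpose. It remains open whether standard architectures rotate in the same way. Another question for future work is to find bounds that match uniformly in $\alpha$.

## References

1. Y. Zhang, T. Xiang, T. M. Hospedales, H. Lu. Deep mutual learning. CVPR, 2018.
2. W. F. Huang, J. Tao, C. Deng, M. Fan, W. Wan, Q. Xiong, G. Piao. Rényi divergence deep mutual learning. ECML PKDD, 156–172, 2023. arXiv:2209.05732.
3. T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. IEEE Trans. Inf. Theory 60(7), 2014.
4. L. Q. Fang, T. Liu, J. Jing, Z. Li, K. Chen, H. Kuttivelil, K. Obraczka. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952, 2026.
5. A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
6. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23(4), 2013.
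7. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.
8. D. Monderer, L. S. Shapley. Potential games. Games Econ. Behav. 14, 1996.
9. O. Candogan, A. Ozdaglar, P. A. Parrilo. Dynamics in near-potential games. Games Econ. Behav. 82, 2013.
10. E. Mazumdar, L. J. Ratliff, S. S. Sastry. On gradient-based learning in continuous games. SIAM J. Math. Data Sci. 2(1), 2020.
11. H. Sakaguchi, Y. Kuramoto. A soluble active rotator model showing phase transitions via mutual entrainment. Prog. Theor. Phys. 76(3), 1986.

## A Derivations

Fix an input $x$ and students $j\ne k$. Write $p=\mathbb P_j(x,\theta_j)$ and $q=\mathbb P_k(x,\theta_k)$. For $b>0$, define

$$Z_b=\sum_mp_m^bq_m^{1-b},\qquad w_m^{(b)}=p_m^bq_m^{1-b}/Z_b,\qquad w=w^{(\alpha)}.$$

Each $w^{(b)}$ is a probability vector. The chain rule, with $\sum_m\nabla p_m=0$, gives

$$\nabla_{\theta_k}D_\alpha(p\|q)=-\sum_mw_m\nabla\log q_m,\tag{2}$$

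$$\nabla_{\theta_j}D_\alpha(p\|q)=\begin{cases}\frac\alpha{\alpha-1}\sum_mw_m\nabla\log p_m,&\alpha\ne1,\\[2pt]\sum_m\log(p_m/q_m)\nabla p_m,&\alpha=1.\end{cases}\tag{3}$$

By smoothness, $0\le p_m(\theta-\nabla p_m/H)\le p_m-\|\nabla p_m\|^2/(2H)$. Together with $\|\nabla p_m\|\le L$, and the same bounds for $q$, this gives

$$\|\nabla\log p_m\|\le\lambda(p_m),\qquad\|\nabla\log q_m\|\le\lambda(q_m).\tag{4}$$

We will often use that $\lambda$ is decreasing and $z\lambda(z)$ is nondecreasing. In particular, $\lambda(cz)\ge\lambda(z)/c$ for $c\ge1$.

## B Theoretical Analysis of the Convergence Guarantee

### B.1 Lipschitz Continuity and Smoothness

*Proof of Lemma 1.* By (2) and (4), $\|\nabla_{\theta_k}D_\alpha(p\|q)\|\le\lambda(\tau)$. With Assumption 3, this gives the second moment bound.

For smoothness, restrict to a line in $(\theta_j,\theta_k)$ traversed at unit speed. Each $\log p_m$ and $\log q_m$ has a Lipschitz first derivative bounded by $\sqrt S$, and almost everywhere a second derivative bounded by $S$. For $\alpha\ne1$, put $f_m=\alpha\log p_m+(1-\alpha)\log q_m$. Then

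$$|\alpha-1|\,|D_\alpha''|=\big|\mathbb E_wf''+\operatorname{Var}_wf'\big|\le2(1+2\alpha)^2S.$$

For $\alpha=1$, put $f_m=\log(p_m/q_m)$. Since $M\le1/\tau$,

$$|D_1''|=\Big|\sum_m(p_m''f_m+2p_m'f_m'+p_mf_m'')\Big|\le MH\log\tfrac1\tau+4S+2S\le W_0.\qquad\square$$

### B.2 Convergence of the Algorithm

We use three measures of sensitivity, with suprema over all inputs, pairs of students and parameters:

$$\varphi_{own}=\sup\|\nabla_{\theta_k}D_\alpha(p\|q)\|,\qquad\varphi_{peer}=\sup\|\nabla_{\theta_j}D_\alpha(p\|q)\|,$$

$$\varphi_{skew}=\tfrac12\sup\big\|\nabla_{\theta_k}[D_\alpha(p\|q)-D_\alpha(q\|p)]\big\|.$$

**Lemma 2.** *In the setting of Theorem 1,*
$$\max_k\mathcal G_k\le\varepsilon_T+\varphi_{own}^2,\qquad\max_k\mathcal G_k\le\varepsilon_T+\varphi_{peer}^2,\qquad\frac1K\sum_k\mathcal G_k\le\varepsilon_T+\varphi_{skew}^2.$$

*Proof.* Write $G_{k,t}=\nabla\mathcal L_k(\boldsymbol\theta_t)$ and $\gamma=\eta/\sqrt T$. Let $\Phi(\boldsymbol\theta)$ be any one of

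$$\mathcal L_k^{base},\qquad\mathcal L_k,\qquad\frac1K\sum_k\big(\mathcal L_k^{base}+\tfrac12\mathcal L_k^{div}\big).$$

In each case $\Phi(\boldsymbol\theta_1)-\inf\Phi\le\Delta$. By Assumption 2 and Lemma 1, the expected Taylor remainder in one step is at most $V\gamma^2\sigma^2/2$ for a base loss and at most $W_0\gamma^2\sigma^2$ for a divergence. Hence

$$\mathbb E\Phi(\boldsymbol\theta_{t+1})\le\mathbb E\Phi(\boldsymbol\theta_t)-\gamma\sum_i\mathbb E\langle\nabla_{\theta_i}\Phi(\boldsymbol\theta_t),G_{i,t}\rangle+\tfrac12W\gamma^2\sigma^2.$$

Summing over $t$ gives

$$\frac1T\sum_{t=1}^T\sum_{i=1}^K\mathbb E\langle\nabla_{\theta_i}\Phi(\boldsymbol\theta_t),G_{i,t}\rangle\le\frac{\varepsilon_T}2.\tag{5}$$

For the first choice of $\Phi$, only $i=k$ contributes, and $\|\nabla_{\theta_k}\Phi-G_{k,t}\|\le\varphi_{own}$. For the third choice, $\|K\nabla_{\theta_i}\Phi-G_{i,t}\|\le\varphi_{skew}$ for every $i$. Since $\langle G+v,G\rangle\ge\frac12\|G\|^2-\frac12\|v\|^2$, the first and third claims follow from (5).

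For $\Phi=\mathcal L_k$, we have $\nabla_{\theta_k}\Phi=G_{k,t}$, and $\|\nabla_{\theta_j}\Phi\|\le\varphi_{peer}/(K-1)$ for $j\ne k$. Using $\varphi_{peer}\|G_{j,t}\|\le\frac12\varphi_{peer}^2+\frac12\|G_{j,t}\|^2$ in (5), we get

$$\mathcal G_k\le\tfrac12\varepsilon_T+\tfrac12\varphi_{peer}^2+\tfrac12\max_j\mathcal G_j.$$

Every $\mathcal G_j$ is finite, being at most $\sigma^2$. Taking the maximum over $k$ and rearranging proves the second claim. $\square$

#### Analyzing the Bias Term

**Lemma 3.** *If $\alpha<1/2$, then $\varphi_{own}\le C_\alpha\beta$. If $\alpha>1/2$, then $\varphi_{peer}\le C_\alpha\beta$. If $1/4\le\alpha\le3/4$, then $\varphi_{skew}\le|\alpha-\frac12|(4+\log\frac1\tau)\lambda(\tau)$.*

*Proof.* Let $s=M\tau\le1$.

*Order $\alpha>1$.* Put $z_\alpha=M^{-1/\alpha}\tau^{1-1/\alpha}$, so that $\beta=\lambda(z_\alpha)$. The classes with $p_m\ge z_\alpha$ contribute at most $\beta$ to $\sum_mw_m\lambda(p_m)$. By Remark 1, $Z_\alpha\ge1$. Since $z^\alpha\lambda(z)$ is nondecreasing, each remaining class contributes at most

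$$\tau^{1-\alpha}p_m^\alpha\lambda(p_m)\le\tau^{1-\alpha}z_\alpha^\alpha\beta=\beta/M.$$

The sum is thus at most $2\beta$, and (3) and (4) give the claim.

*Order $\alpha=1$.* By (4), $\|\nabla p_m\|\le M^{-1}\lambda(1/M)\max\{1,\sqrt{Mp_m}\}$. Therefore $\sum_m\|\nabla p_m\|^2\le2\lambda(1/M)^2/M$. Since $\log z\le\sqrt z$,

$$|\log(p_m/q_m)|\le\log\frac{p_m+q_m}\tau\le\log\frac1s+\sqrt{M(p_m+q_m)}.$$

The vector of log ratios thus has Euclidean norm at most $\sqrt M(\log\frac1s+\sqrt2)$. By (3) and the Cauchy–Schwarz inequality,

$$\varphi_{peer}\le\sqrt2\,\lambda(1/M)\big(\log\tfrac1s+\sqrt2\big)\le2\beta.$$

*Order $\alpha<1$, $\alpha\ne1/2$.* Put $z_\alpha=\tau^{a/(1-a)}/M$. If $q_m\ge z_\alpha$, then (1) gives $\lambda(q_m)\le\beta$. If $q_m<z_\alpha$, it gives $\tau^{-a}q_m^{1-a}\lambda(q_m)\le M^{a-1}\beta$. Moreover $Z_a\ge\tau^a\sum_mq_m^{1-a}\ge\tau^a$, and $\sum_mp_m^a\le M^{1-a}$ by concavity. Consequently,

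$$\sum_mw_m^{(a)}\lambda(q_m)\le\beta+M^{a-1}\beta\sum_mp_m^a\le2\beta.$$

For $\alpha<1/2$ we have $a=\alpha$, and (2) gives $\varphi_{own}\le2\beta$. For $\alpha>1/2$, the same inequality with $p$ and $q$ exchanged reads $\sum_mw_m\lambda(p_m)\le2\beta$, and we apply (3).

*The skew term.* By (2) and (3),

$$\nabla_{\theta_k}[D_\alpha(q\|p)-D_\alpha(p\|q)]=\sum_m\Big(w_m^{(\alpha)}-\frac\alpha{1-\alpha}w_m^{(1-\alpha)}\Big)\nabla\log q_m.$$

The norm $\|\partial_bw^{(b)}\|_1$ is the mean absolute deviation of $\log(p_m/q_m)$ under $w^{(b)}$. It is at most the standard deviation, hence at most $\log(1/\tau)$. So the coefficients above have $\ell_1$ norm at most $|2\alpha-1|(\log\frac1\tau+\frac1{1-\alpha})$. Now use (4) and $\alpha\le3/4$. $\square$

#### Worst Case Convergence

*Proof of Theorem 1.* Insert Lemma 3 and the bound $\varphi_{own}\le\lambda(\tau)$ into Lemma 2. $\square$

## C Theoretical Analysis of the Lower Bounds

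The analysis has two parts. We first find two curves of distributions that pull on each other with unequal strength. We then turn any such pair into the instances of Theorems 2 and 3.

### C.1 Asymmetry of the Divergence

For smooth curves $P(\xi)$ and $Q(\zeta)$ of probability vectors, with $\xi,\zeta\in[-1,1]$, define

$$A=-\partial_\xi\partial_\zeta D_\alpha(P\|Q),\qquad B=-\partial_\xi\partial_\zeta D_\alpha(Q\|P).$$

For $r,\kappa>0$, we call $(P,Q)$ an *$(r,\kappa)$-pair* if:

- all entries of $P$ and $Q$ are at least $\tau$;
- their first and second derivatives are at most $r$ in absolute value;
- $A>0$, $B>0$ and $|A-B|\ge\kappa$ on $[-1,1]^2$.

By continuity, $A-B$ then has constant sign.

**Lemma 4.** *Let $\alpha\ne1/2$ and $s=M\tau\le1/2$. There is an $(r,\kappa)$-pair with $\kappa\lambda(r)\ge c'_\alpha\beta$, where $c'_\alpha>0$ depends only on $\alpha$. If $1/4\le\alpha\le3/4$, there is also one with $r=1/M$ and $\kappa\ge c_0'|\alpha-\frac12|$, where $c_0'>0$ is absolute.*

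*Proof.* Let $\varsigma(u)=1/(1+e^{-u})$. Let $\Pi(u)$ spread the mass $\varsigma(u)$ evenly over $\lfloor M/2\rfloor$ classes, and the remaining mass evenly over the others. Its entries are at least $\tau$ whenever $u\le0$ and $\varsigma(u)\ge s/2$. Both groups have at least $M/3$ classes and $|\varsigma''|\le\varsigma'$, so the first two derivatives of each entry are bounded by $3\varsigma'(u)/M$. Also, $\frac14e^{-|u|}\le\varsigma'(u)\le e^{-|u|}$.

Up to functions of $u$ alone or $v$ alone, $D_\alpha(\Pi(u)\|\Pi(v))$ equals $\frac1{\alpha-1}\log(1+e^{\alpha u+(1-\alpha)v})$ if $\alpha\ne1$, and $-\varsigma(u)v$ if $\alpha=1$. In Cases 1–3 we take $P=\Pi(u)$ and $Q=\Pi(v)$, where $u(\xi)$ and $v(\zeta)$ are affine with positive slopes $u',v'$. Then

$$A=\alpha u'v'\,\varsigma'(\alpha u+(1-\alpha)v)>0,\qquad B=\alpha u'v'\,\varsigma'(\alpha v+(1-\alpha)u)>0.\tag{6}$$

*Case 1: $s$ bounded away from zero.* Take $u=(\xi-7)/8$ and $v=(\zeta-3)/8$. This is admissible for every $s\le1/2$, with $r=1/M$. The squares of the two arguments in (6) differ by $(2\alpha-1)(u^2-v^2)\ne0$. Since $\varsigma'$ is even and strictly decreasing on $[0,\infty)$, compactness gives a $\kappa>0$ depending only on $\alpha$.

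If $1/4\le\alpha\le3/4$, both arguments lie in $[-1,-1/4]$, where $\varsigma''$ is bounded below by a positive constant. They differ by at least $|2\alpha-1|/4$. This proves the second assertion.

By (1), $\beta\le\lambda(\tau)\log(e/s)\le s^{-1}\log(e/s)\,\lambda(1/M)$. So for any threshold $s_0(\alpha)>0$, this pair proves the first assertion when $s\ge s_0(\alpha)$. From now on, we may assume that $s$ is sufficiently small in terms of $\alpha$ alone. Put $\ell=\log(1/s)$.

*Case 2: $\alpha=1$.* Take $u=\xi-1$ and $v=(\zeta-2)\ell/4$. Then $s^{3/4}\le e^v\le s^{1/4}$, so all entries are at least $\tau$. Since $\ell^2s^{1/4}\to0$, we may take $r=1/M$. By (6),

$$A-B\ge\tfrac\ell4\big(\tfrac1{10}-s^{1/4}\big)\ge\ell/50.$$

Thus $\kappa\lambda(r)\ge\beta/100$.

*Case 3: $\alpha>1$.* Take $u=\xi-(1-1/\alpha)\ell$ and $v=\zeta+1-\ell$. Then $v\le u\le0$ and $\varsigma(v)\ge s/2$. We may take $r=9s^{1-1/\alpha}/M$, for which $\lambda(r)\ge\beta/9$. The first argument in (6) equals $\alpha\xi+(1-\alpha)(\zeta+1)$, and the second is at most $v$. Therefore $A\ge\alpha e^{-3\alpha}/4$ and $B\le\alpha e^2s$. We may take $\kappa=\alpha e^{-3\alpha}/8$.

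*Case 4: $\alpha<1$.* Let $z$ attain the maximum in (1), and write $\beta=\lambda(z)\mu$ with $\mu=\min\{1,(Mz)^{1-a}\tau^{-a}\}$. Since $\lambda$ is decreasing, $z\le\max\{\tau,z_\alpha\}$, where $z_\alpha=\tau^{a/(1-a)}/M$. Hence $Mz\le s^{a/(1-a)}$. Put

$$u_0=36Mz,\qquad v_0=\max\{\tau,(Mz)^{(1-a)/a}\},\qquad M_1=\lfloor v_0/\tau\rfloor.$$

Then $v_0\le Mz$ and $(Mz)^{1-a}/v_0^a=\mu$. If $z\le z_\alpha$, then $M_1=1$. Otherwise $z=\tau$ and $M_1\le Ms^{(1-2a)/a}\le M/3$.

Let $u=u_0(2+\zeta)$ and $v=v_0(2-\xi)$. For $M=2$, take $P=(v,1-v)$ and $Q=(1-u,u)$. For $M\ge3$, split the classes into one group of size $M_1$ and two groups of size at least $M/6$. Spread the following masses evenly within the three groups:

$$P:\ (v,\ 1-v-u_0,\ u_0),\qquad Q:\ (1-4u_0,\ u,\ 4u_0-u).$$

All entries are at least $\tau$. They are affine, with slopes at most $\max\{2\tau,6u_0/M\}$ in absolute value. So we may take $r=216z$.

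For $b\in\{a,1-a\}$, let $Z_b=\sum_mP_m^bQ_m^{1-b}$. For $M\ge3$,

$$Z_b=v^b(1-4u_0)^{1-b}+(1-v-u_0)^bu^{1-b}+u_0^b(4u_0-u)^{1-b},$$

and for $M=2$, $Z_b=v^b(1-u)^{1-b}+(1-v)^bu^{1-b}$. As $s\to0$ we have $v_0\le u_0\to0$. In both cases, uniformly in all parameters other than $\alpha$,

$$Z_b\sim v^b+u^{1-b},\qquad\partial_uZ_b\sim(1-b)u^{-b},\qquad\partial_vZ_b\sim bv^{b-1},$$

and $Z_b\,\partial_u\partial_vZ_b=\mathcal O(u^{-b}+v^{b-1})=o(u^{-b}v^{b-1})$. It follows that

$$-uv\,\partial_u\partial_v\log Z_b\sim a(1-a)E_b,\qquad\text{where }E_b=\frac{t_b}{(1+t_b)^2},\quad t_b=\frac{u^{1-b}}{v^b}.$$

Now $D_\alpha(P\|Q)=\frac{\log Z_\alpha}{\alpha-1}$, $D_\alpha(Q\|P)=\frac{\log Z_{1-\alpha}}{\alpha-1}$ and $\partial_\xi\partial_\zeta=-u_0v_0\partial_u\partial_v$. Hence

$$A\sim\alpha\frac{u_0v_0}{uv}E_\alpha,\qquad B\sim\alpha\frac{u_0v_0}{uv}E_{1-\alpha}.$$

In particular, both are positive. Using $\frac14\min\{t,1/t\}\le t/(1+t)^2\le1/t$ and $u/v\ge12$, we find for small $s$ that

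$$E_a/E_{1-a}\ge\tfrac14\min\{u/v,(uv)^{2a-1}\}\ge3.$$

Thus $|A-B|\ge\frac12\max\{A,B\}$ for small $s$. Finally, $\mu\le t_a\le108$ gives $E_a\ge\mu/109^2$, and $u_0v_0/(uv)\ge1/9$. So we may take $\kappa$ to be an absolute constant times $\alpha\mu$. Since $\lambda(r)\ge\lambda(z)/216$, the lemma follows. $\square$

### C.2 Rotation of the Cohort

*Proof of Theorem 2.* By Lemma 4, it suffices to prove the theorem with the lower bound $\kappa\lambda(r)/1024$ for an arbitrary $(r,\kappa)$-pair.

**Step 1: two loops.** Define

$$\zeta(\omega)=\cos\omega,\qquad\xi(\omega)=\cos\omega+\tfrac13\sin^3\omega,\qquad\Gamma_0=Q\circ\zeta,\qquad\Gamma_1=P\circ\xi.$$

We have $\xi'=(1-\sin\omega\cos\omega)\,\zeta'$. So $\xi$ takes values in $[-1,1]$, and $\xi'\zeta'>0$ unless $\sin\omega=0$. Also $|\xi'|\le3/2$ and $|\xi''|\le3$. Hence the entries of $\Gamma_i'$ are bounded by $3r/2$, and those of $\Gamma_i''$ by $6r$. Let

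$$E(\delta)=\frac1{8\pi}\sum_{i,i'\in\{0,1\}}\int_0^{2\pi}D_\alpha[\Gamma_i(\omega)\,\|\,\Gamma_{i'}(\omega+\delta)]\,d\omega.$$

We claim that

$$|E'(0)|\ge\kappa/32,\qquad E''(0)>0.\tag{7}$$

The terms with $i=i'$ are nonnegative and vanish at $\delta=0$. They contribute zero to $E'(0)$ and a nonnegative amount to $E''(0)$.

The curve $(\xi(\omega),\zeta(\omega))$ bounds the region $\mathcal R=\{|\xi-\zeta|\le\frac13(1-\zeta^2)^{3/2}\}\subset[-1,1]^2$, whose area is $\pi/4$. By Green's theorem,

$$8\pi E'(0)=\oint\big[\partial_\xi D_\alpha(Q\|P)\,d\xi+\partial_\zeta D_\alpha(P\|Q)\,d\zeta\big]=\pm\iint_{\mathcal R}(A-B).$$

This proves the first part of (7). For a smooth doubly periodic $F$, integrating $\frac d{d\omega}[\partial_2F(\omega,\omega)]$ over a period gives $\int\partial_2^2F(\omega,\omega)\,d\omega=-\int\partial_1\partial_2F(\omega,\omega)\,d\omega$. The terms with $i\ne i'$ therefore contribute $\frac1{8\pi}\int(A+B)\xi'\zeta'\,d\omega>0$ to $E''(0)$.

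**Step 2: the instance.** Let $n$ and $J$ be large integers, chosen below. Put $\nu=\lambda(r)/8$, $R=J/\nu$ and $\Omega_n=\{2\pi i/n:1\le i\le n\}$. The inputs are all $x=(\iota,\omega)\in\{0,1\}^K\times\Omega_n$, each with label $1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[1/2,2]$ and equals $1$ on $[3/4,3/2]$. For each $k$, use polar coordinates $(\rho,\vartheta)$ on the disc of radius $2R$ around $o_k=(5kR,0)$. These discs are disjoint. On the $k$th disc, set

$$\mathbb P(x,\theta)=\chi(\rho/R)\,\Gamma_{\iota_k}(J\vartheta+\omega)+(1-\chi(\rho/R))\,(1/M,\dots,1/M).$$

Outside the discs, the prediction is uniform. This defines one smooth model on $\mathbb R^2$, with entries at least $\tau$.

Where $\chi\neq0$, the phase $J\vartheta$ has gradient norm $J/\rho\le2\nu$ and Hessian norm $J/\rho^2\le4\nu/R$. So each entry of the model has gradient norm at most $3r\nu+\mathcal O(1/R)$, and Hessian norm at most $24r\nu^2+\mathcal O(1/R)$. Since $3r\nu\le3L/8$ and $24r\nu^2\le3H/4$, Assumption 1 holds for large $J$. Student $k$ starts at $o_k+(R,0)$.

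**Step 3: reduction to phases.** Let $\rho_{k,t}$ and $\phi_{k,t}=J\vartheta_{k,t}$ be the radius and phase of student $k$ around $o_k$, with the angle tracked in $\mathbb R$. Suppose all radii lie in $[R,5R/4]$ at time $t$. Then each sampled loss depends locally only on the phases. Let $X_{k,t}$ be its derivative in the student's own phase. We have $|X_{k,t}|\le X$, for a constant $X>0$ that is independent of $n$ and $J$ and valid for both base losses.

The step is tangential and has length $\eta_t|X_{k,t}|J/\rho_{k,t}$. Hence

$$\rho_{k,t}^2\le\rho_{k,t+1}^2\le\rho_{k,t}^2+\eta_t^2X^2\nu^2,\qquad\phi_{k,t+1}=\phi_{k,t}-J\arctan\frac{\eta_tX_{k,t}J}{\rho_{k,t}^2}.$$

For large $J$, induction gives $R^2\le\rho_{k,t}^2\le R^2+\eta^2X^2\nu^2\le(5R/4)^2$ at all times. In particular, the iterates are bounded. With $\gamma_t=\nu^2\eta_t$, the phase increment is $-\gamma_t(X_{k,t}+\mathcal O(R^{-2}))$, uniformly over times, samples and admissible schedules. Its absolute value is at most $\gamma_tX$.

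Let $\bar X_{k,t}$ be the mean of $X_{k,t}$ given the past. Then

$$\|\nabla\mathcal L_k(\boldsymbol\theta_t)\|=|\bar X_{k,t}|\,J/\rho_{k,t}\ge\nu|\bar X_{k,t}|/2.\tag{8}$$

Let $\psi_t\in\mathbb R^K$ be the vector of phases with their average subtracted, so that $\psi_1=0$. Define

$$f_k(\psi)=\frac1{K-1}\sum_{j\ne k}E'(\psi_k-\psi_j).$$

The pair $(\iota_j,\iota_k)$ is uniform on $\{0,1\}^2$, and the average over $\Omega_n$ is a Riemann sum of a smooth periodic function. The derivative of the base loss integrates to zero over a period. Therefore $\bar X_{k,t}=f_k(\psi_t)+\mathcal O(1/n)$, uniformly. For any $\epsilon>0$, large $n$ and $J$ thus give $|\bar X_{k,t}-f_k(\psi_t)|\le\epsilon$ and

$$\phi_{t+1}=\phi_t-\gamma_t\big(f(\psi_t)+U_t+e_t\big),\qquad U_{k,t}=X_{k,t}-\bar X_{k,t},\qquad\|e_t\|\le\epsilon.\tag{9}$$

**Step 4: the phases stay locked.** When $\sum_k\psi_k=0$, Taylor's theorem gives

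$$f_k(\psi)=E'(0)+\tfrac K{K-1}E''(0)\psi_k+\mathcal O(\|\psi\|^2).$$

By (7), there is $\delta>0$, independent of $n$ and $J$, such that for such $\psi$ with $\|\psi\|\le2\delta$,

$$\langle\psi,f(\psi)\rangle\ge E''(0)\|\psi\|^2,\qquad|f_k(\psi)|\ge\tfrac34|E'(0)|.\tag{10}$$

Put $c_1=E''(0)\delta^2$ and $c_2=8\delta\sqrt KX$. Fix $n$ and $J$ so that $4\delta\epsilon\le c_1/2$ and $\epsilon\le|E'(0)|/4$. We may assume that $\gamma_1KX^2\le c_1/2$ and $\gamma_1\sqrt KX\le\delta/3$, since otherwise the probability bound is trivial for large $C$.

Let $S_t=\|\psi_t\|^2$ and $Y_t=-2\langle\psi_t,U_t\rangle\mathbf 1\{S_t\le4\delta^2\}$. The $Y_t$ are martingale differences with $|Y_t|\le c_2$. Whenever $\delta^2\le S_t\le4\delta^2$, (9) and (10) give

$$S_{t+1}-S_t\le\gamma_t\big(Y_t-2c_1+4\delta\epsilon+\gamma_tKX^2\big)\le\gamma_t(Y_t-c_1).$$

Suppose $S_t$ first exceeds $4\delta^2$ at time $t_2$. Let $t_1-1$ be the last earlier time at which $S_t<\delta^2$. One step moves $\psi$ by at most $\delta/3$, so $S_{t_1}\le2\delta^2$. Hence

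$$\sum_{t=t_1}^{t_2-1}\gamma_t(Y_t-c_1)\ge2\delta^2.\tag{11}$$

Now fix a deterministic $t_1$, and put $\varrho=2c_1/(c_2^2\gamma_{t_1})$. For $t\ge t_1$, Hoeffding's lemma bounds the conditional mean of $e^{\varrho\gamma_t(Y_t-c_1)}$ by $e^{\varrho^2\gamma_t^2c_2^2/2-\varrho\gamma_tc_1}\le1$. By the maximal inequality for nonnegative supermartingales, the probability that (11) holds for some $t_2$ is at most

$$e^{-2\varrho\delta^2}=e^{-2c/\eta_{t_1}},\qquad c=2c_1\delta^2/(c_2\nu)^2.$$

Summing over $t_1$ and using $e^{-z}\le z^{-2}$ for $z>0$, we get

$$\Pr\big[\exists t:S_t>4\delta^2\big]\le e^{-c/\eta_1}\sum_t\frac{\eta_t^2}{c^2}\le\frac{\eta^2}{c^2}e^{-c/\eta_1}.$$

Outside this event, (10) and (7) give $|\bar X_{k,t}|\ge|E'(0)|/2\ge\kappa/64$ for all $k$ and $t$. By (8), $\|\nabla\mathcal L_k(\boldsymbol\theta_t)\|\ge\kappa\lambda(r)/1024$. $\square$

### C.3 Absence of Joint Stationary Points

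*Proof of Theorem 3.* Take the $(r,\kappa)$-pair of Lemma 4. After exchanging $P$ and $Q$ if necessary, $A\ge B+\kappa$. Put $\nu=\lambda(r)/2$. The inputs are $(i,\omega)\in\{1,2\}\times\Omega_n$, each with label $1$, and the predictions are as follows.

| Input | Student 1 | Student 2 |
|---|---|---|
| $(1,\omega)$ | $Q(\cos(\nu\theta_1+\omega))$ | $P(\cos(\nu\theta_2+\omega))$ |
| $(2,\omega)$ | $P(\cos(\nu\theta_1+\omega+\pi/2))$ | $Q(\cos(\nu\theta_2+\omega))$ |

The entries have first derivatives bounded by $r\nu\le L$ and second derivatives bounded by $2r\nu^2\le H$. So Assumption 1 holds.

The curve $\omega\mapsto(\cos(\omega+\delta),\cos\omega)$ bounds an ellipse of signed area $\pi\sin\delta$, which is symmetric in the two coordinates. Let $\langle\cdot\rangle_\delta$ denote the average over this ellipse, or the value at the origin if $\sin\delta=0$. For smooth $F$, Green's theorem gives

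$$\frac d{d\delta}\,\frac1{2\pi}\int_0^{2\pi}F(\cos(\omega+\delta),\cos\omega)\,d\omega=\frac{\sin\delta}2\,\langle-\partial_1\partial_2F\rangle_\delta.$$

Take $\delta=\nu(\theta_1-\theta_2)$ and $\delta'=\delta+\pi/2$. As $n\to\infty$, the Riemann sums over $\Omega_n$ converge uniformly in $\boldsymbol\theta$, and the gradient of the base loss tends to zero. Thus $\nabla\mathcal L_1$ and $\nabla\mathcal L_2$ converge uniformly to

$$G_1=\frac\nu4\big(\langle A\rangle_\delta\sin\delta+\langle B\rangle_{\delta'}\cos\delta\big),\qquad G_2=-\frac\nu4\big(\langle B\rangle_\delta\sin\delta+\langle A\rangle_{\delta'}\cos\delta\big).$$

Since $A,B>0$, the triangle inequality gives

$$|G_1|+|G_2|\ge\frac\nu4\big(\langle A-B\rangle_\delta|\sin\delta|+\langle A-B\rangle_{\delta'}|\cos\delta|\big)\ge\frac{\nu\kappa}4.$$

For large $n$, we conclude that $\max_k\|\nabla\mathcal L_k(\boldsymbol\theta)\|\ge\nu\kappa/16\ge c'_\alpha\beta/32$ for every $\boldsymbol\theta$. Theorems 2 and 3 therefore both hold with $c_\alpha=c'_\alpha/1024$. $\square$
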